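\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsfonts,amsmath}
\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large \bf The Exact Locality Threshold for Multi-Agent}

\vspace{5pt}

{\Large \bf Optimization with Inconsistent Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}
\hrule
\vspace{10pt}

{\bf Abstract:} We consider convex multi-agent optimization problems whose private
constraint sets lie in the unit ball and may have no common point. Suppose the
agents have feasible points that differ by at most $\lambda$ across every link.
We prove that the threshold for the disagreement they can guarantee on every link,
in a number of rounds independent of the network size, is exactly
$\sqrt{\lambda+\lambda^{2}/2}$. Any larger value is attained on all networks of
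bounded degree, with no loss in cost. For any value between $\lambda$ and the
threshold, order $\ln m$ rounds are necessary and sufficient for $m$ agents, even
with unlimited messages. In a fixed dimension, the best approximation factor equals
the Lipschitz constant of the Steiner point. For the feasibility problem we also
find how the number of rounds depends on the accuracy.

\vspace{10pt}
\hrule
\vspace{10pt}

{\em MS Classification:} 90C25, 68W15, 68Q17, 54C65, 93A14

\section{Introduction}\label{sc:1}

In multi-agent optimization, $m$ agents joined by a communication network seek a
solution of the problem
\begin{equation} \label{eq:1.1}
 \min_{v \in X_{1}\cap \dots \cap X_{m}} \to \sum_{i=1}^{m} f_{i}(v),
\end{equation}
where only the $i$-th agent knows the convex set $X_{i}$ and the convex function
$f_{i}$. For consistent constraints there is a developed theory, whose estimates
usually involve the size or the spectral gap of the network; see e.g.\
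\cite{NOP10,LLZ20,YNRG26} and the references therein.

Konnov \cite{Kon20} pointed out that private sets, which nobody has checked against
each other, may fail to intersect. He proposed that each agent keep a point
$x_{i}\in X_{i}$, and that the agents minimize first the disagreement between
neighbours and then the cost. He proved that the limit points of a decentralized
penalty method on a cycle solve this sequential problem, counted communication
rounds in experiments with growing $m$, and left other topologies for further study.
Convergence results for infeasible problems are now available for multiplier and
splitting methods as well \cite{ACT25,CLT26}. They do not tell us how well a large
network can reconcile inconsistent data by local communication.

We answer this question for the disagreement on the worst link. This is the measure
that gives a guarantee to each agent, whereas the sum of squares used in
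\cite{Kon20} can be nearly optimal per agent while some neighbours remain far apart.
Suppose that all the sets lie in a known ball, scaled to be the unit ball of
$\mathbb{R}^{n}$, and that disagreement $\lambda$ on every link is possible. The
agents have to reach disagreement $\varepsilon>\lambda$, at a cost not exceeding the
optimal value of the sequential problem. We show that the difficulty of this task
changes abruptly at
\begin{equation} \label{eq:1.2}
 \omega(\lambda)=\sqrt{\lambda+\lambda^{2}/2}.
\end{equation}
If $\varepsilon>\omega(\lambda)$, the number of rounds can be bounded in terms of
$\varepsilon-\omega(\lambda)$ and the maximal degree alone. If
$\varepsilon<\omega(\lambda)$, then for some fixed degree and dimension every method
needs order $\ln m$ rounds, and this order is sufficient. For instance, if the data
allow disagreement $0.01$, the agents cannot guarantee $0.1$ in bounded time. When
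$n$ is fixed, the threshold for the ratio $\varepsilon/\lambda$ tends, as
$\lambda\to0$, to
\begin{equation} \label{eq:1.3}
 \kappa_{n}=\frac{2\,\Gamma(n/2+1)}{\sqrt{\pi}\,\Gamma((n+1)/2)};
 \qquad \kappa_{1}=1, \ \kappa_{2}=4/\pi, \ \kappa_{3}=3/2.
\end{equation}
This loss is absent on a cycle, but it occurs on networks of degree three.

The closest earlier results belong to two areas. In the theory of local algorithms,
lower bounds based on graphs without short cycles go back to Linial \cite{Lin92},
and Flor\'een et al.\ \cite{FHK11} found the exact local approximation threshold for
max-min linear programs with non-negative coefficients. Random partitions solve many
convex programs in $O(\ln m)$ rounds \cite{KMW06,DN17}, and our general logarithmic
upper bound is an application of that technique. In the theory of Lipschitz
selections one chooses points in convex sets with all the data at hand; see
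\cite{PY89,FS18,Shv21}. We borrow from it the Steiner point and the balanced
refinement of a family of sets. The value (\ref{eq:1.2}) comes from a centre of a
convex set which appears to be new. We prove that no selector has a better
dimension-free modulus of continuity.

The paper is organized as follows. Section \ref{sc:2} collects properties of convex
sets and networks. In Section \ref{sc:3} we define the task and give a method that
approaches the value (\ref{eq:1.2}). In Section \ref{sc:4} we add a penalty stage,
which takes care of the cost. Section \ref{sc:5} contains the matching lower bounds.
Implementation is discussed in Section \ref{sc:6}. In Section \ref{sc:7} we find the
order of the number of rounds for the feasibility problem. Section \ref{sc:8} gives
conclusions.

\section{Auxiliary properties}\label{sc:2}

We denote by $B$ the closed Euclidean unit ball of $\mathbb{R}^{n}$ and by $d_{H}$
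the Hausdorff distance. A {\em body} is any nonempty compact convex set. For a body
$K\subset B$, let its {\em centre} $y(K)$ be the unique solution of the strongly
convex problem
\begin{equation} \label{eq:2.1}
 \min_{y\in\mathbb{R}^{n}} \to
 \Big\{\|y\|^{2}+\max_{z\in K}\big(0.5\|z\|^{2}-2\langle y,z\rangle\big)\Big\},
\end{equation}
and set
$$
 r(K)=\max_{z\in K}\|z-2y(K)\|, \qquad v(K)=\|y(K)\|^{2}-0.5\,r(K)^{2}.
$$
With the coefficient $0$ in place of $0.5$, problem (\ref{eq:2.1}) would give the
point of least norm, and with the coefficient $1$ the Chebyshev centre. Estimates of
square root type for these two points are classical; see \cite{SV82}.

\begin{proposition} \label{pro:1}
Let $K,K'\subset B$ be bodies, and let $y,r,v$ and $y',r',v'$ be the corresponding
values.

(a) It holds that $y\in K$, $r\leq1$, and $|v|\leq 1/2$.

(b) If $K\subset 2y'+(r'+\lambda)B$ with $\lambda\geq0$, then
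$\|y-y'\|^{2}\leq v-v'+\omega(\lambda)^{2}$.

(c) If $d_{H}(K,K')\leq\lambda$, then $\|y-y'\|\leq\omega(\lambda)$.
\end{proposition}
{\bf Proof.} The maximum in (\ref{eq:2.1}) is attained exactly at the points of $K$
farthest from $2y$. By the formula for the subdifferential of a maximum, optimality
of $y$ means that it is a convex combination $\sum_{l}t_{l}z_{l}$ of such points.
Hence $y\in K$, and for every $w$ we have
\begin{equation} \label{eq:2.2}
 \sum_{l}t_{l}\|z_{l}-2w\|^{2}
 =\sum_{l}t_{l}\|z_{l}\|^{2}-4\langle y,w\rangle+4\|w\|^{2}.
\end{equation}
Setting $w=y$ gives $r^{2}=\sum_{l}t_{l}\|z_{l}\|^{2}\in[\|y\|^{2},1]$, which proves
(a). Under the hypothesis of (b), setting $w=y'$ gives
$$
 r^{2}+2\|y-y'\|^{2}-2\|y\|^{2}+2\|y'\|^{2}\leq (r'+\lambda)^{2}
 \leq r'^{2}+2\lambda+\lambda^{2},
$$
as required. To obtain (c), we apply (b) to both orders of the pair $K,K'$ and add
the results. \QED

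We also need the known extremal property of the Steiner point; see \cite{PY89}. Note
that $1\leq\kappa_{n}\leq\sqrt{n}$.

\begin{proposition} \label{pro:2}
The Steiner point ${\rm st}(K)$ of a body $K\subset\mathbb{R}^{n}$ belongs to $K$, and
$\|{\rm st}(K)-{\rm st}(K')\|\leq\kappa_{n}d_{H}(K,K')$. No mapping that assigns to
each body of $\mathbb{R}^{n}$ one of its points has a smaller Lipschitz constant.
\end{proposition}

A {\em network} is a finite connected simple graph $G=(V,E)$ with at least one link.
We write $j\sim i$ for neighbours, $d(i,j)$ for the distance, and $\Delta$ for an
upper bound on the degrees. By $U(c,k)$ we denote the set of agents within distance
$k$ of an agent $c$. For a link $e=\{i,j\}$ we set $U(e,k)=U(i,k)\cup U(j,k)$.

A {\em family} $Y$ assigns a body $Y_{i}\subset B$ to each agent. A {\em selection} on
a set $U\subset V$ consists of points $z_{i}\in Y_{i}$, $i\in U$. It is a
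{\em $\lambda$-selection} if $\|z_{i}-z_{j}\|\leq\lambda$ for all the links inside $U$.
We set
$$
 p(x)=\max_{\{i,j\}\in E}\|x_{i}-x_{j}\|
$$
and denote by $p^{*}(Y)$ the minimum of $p$ over the selections on $V$. The family is
{\em $\lambda$-regular} if $d_{H}(Y_{i},Y_{j})\leq\lambda$ on all the links.

The next lemma averages the balanced refinements of \cite{Shv21}. A related
telescoping argument is used for nested bodies in \cite{BKLLS20}.

\begin{lemma} \label{lm:1}
Suppose that $Y$ has a $\lambda$-selection on $U(c,k)$ for every $c\in V$. Then there
is a $(\lambda+2/(k+1))$-regular family $\bar Y$ such that $\bar Y_{i}\subset Y_{i}$,
and $\bar Y_{i}$ depends only on the sets $Y_{j}$ with $j\in U(i,k)$.
\end{lemma}
{\bf Proof.} Set
$$
 Y_{i}^{0}=Y_{i}, \quad
 Y_{i}^{t+1}=Y_{i}\cap\bigcap_{j\sim i}(Y_{j}^{t}+\lambda B), \quad
 \bar Y_{i}=\frac{1}{k+1}\sum_{t=0}^{k}Y_{i}^{t}.
$$
If $z$ is a $\lambda$-selection on $U(c,k)$, induction on $t$ gives
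$z_{i}\in Y_{i}^{t}$ whenever $d(c,i)\leq k-t$. So all the sets $Y_{c}^{t}$, $t\leq k$,
are bodies. For $j\sim i$, we add the inclusions
$Y_{i}^{t+1}\subset Y_{j}^{t}+\lambda B$, $0\leq t<k$, and
$Y_{i}^{0}\subset Y_{j}^{k}+2B$. This gives
$\bar Y_{i}\subset\bar Y_{j}+(\lambda+2/(k+1))B$. \QED

We finish with two operations on networks. A {\em covering} of $G$ is a network with
a map onto $G$ which sends the neighbours of each vertex bijectively onto the
neighbours of its image. A family is lifted by giving each vertex the set of its
image. The following construction uses the idea of Margulis \cite{Mar82}.

\begin{lemma} \label{lm:2}
For every integer $g\geq1$, a network $G$ has a covering with at most
$|V|\exp(C_{\Delta}g)$ vertices and no cycles of length at most $g$, where
$C_{\Delta}$ depends only on $\Delta$. Lifting preserves $\lambda$-regularity and does
not decrease $p^{*}$.
\end{lemma}
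{\bf Proof.} Colour the links with $k=2\Delta+1$ colours so that adjacent links
differ. Let $S_{l}$ be the linear involution of $\mathbb{Z}^{k}$ which replaces the
coordinate $a_{l}$ by $2\sum_{l'\neq l}a_{l'}-a_{l}$. Apply to $(1,\dots,1)$ a product
of between $1$ and $g$ of these maps, with distinct consecutive factors. By induction,
the coordinates stay positive, the one changed last is strictly the largest, and the
maximum grows at most $2k$ times per step. Therefore the product is not the identity
modulo $q=(2k)^{g}$.

The maps $S_{l}$ generate modulo $q$ a group $\mathcal{S}$ with at most $q^{k^{2}}$
elements. For each link $\{i,j\}$ of colour $l$ and each $S\in\mathcal{S}$, join
$(i,S)$ to $(j,S_{l}S)$. Any connected component is the required covering. Regularity
is clearly preserved. Each link of $G$ lifts to a perfect matching between two fibres,
so averaging a selection over the fibres gives a selection on $G$ with no greater
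value of $p$. \QED

The second operation is {\em stretching} with integer lengths $L_{e}\geq1$. Each agent
$i$ is replaced by a chain of copies, one for each incident link, all with the set
$Y_{i}$. Each link $e=\{i,j\}$ is replaced by a path of $L_{e}$ links between the
corresponding copies, whose $t$-th vertex has the set
$(1-t/L_{e})Y_{i}+(t/L_{e})Y_{j}$. The new network has degrees at most three, and
consecutive sets on this path are at distance at most $d_{H}(Y_{i},Y_{j})/L_{e}$. If
$x$ is a selection on the new network, then keeping one copy of each agent gives a
selection $z$ of $Y$ with
\begin{equation} \label{eq:2.3}
 \|z_{i}-z_{j}\|\leq (L_{e}+2\Delta)\,p(x) \quad \forall e=\{i,j\}\in E.
\end{equation}
If all the lengths equal $L$, the shortest cycle becomes at least $L$ times longer.

\section{The basic problem re-formulation and a ball exchange method}\label{sc:3}

Let $G$ be a network of $m$ agents, and set $X=X_{1}\times\dots\times X_{m}$ and
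$f(x)=\sum_{i}f_{i}(x_{i})$. We use the following assumptions.
\begin{enumerate}
\item[{\bf (B1)}] Each $X_{i}$ is a body contained in $B$.
\item[{\bf (B2)}] Each $f_{i}:X_{i}\to\mathbb{R}$ is convex and lower semicontinuous.
\end{enumerate}
Each agent can subtract a constant, so we suppose that $\min_{X_{i}}f_{i}=0$. With
$p^{*}=\min_{X}p$, the sequential problem of \cite{Kon20} for the worst link reads
\begin{equation} \label{eq:3.1}
 \min_{x\in X,\ p(x)=p^{*}} \to f(x).
\end{equation}
We denote by $x^{*}$ any of its solutions and set $f^{**}=f(x^{*})$. If $p^{*}=0$, this
is problem (\ref{eq:1.1}).

A {\em $T$-round method} on $G$ is any rule by which agent $i$ chooses a point
$x_{i}\in X_{i}$ from the data $(X_{j},f_{j})$, $j\in U(i,T)$. The rule may depend on
$i$, on the whole graph, and on the accuracy parameters. This covers every procedure
with $T$ rounds of exchange between neighbours, whatever its messages and local
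computations. For $0<\lambda<\varepsilon\leq2$, we say that a method {\em solves the
task $P(\lambda,\varepsilon)$} if its output satisfies
\begin{equation} \label{eq:3.2}
 p(x)\leq\varepsilon \quad \mbox{and} \quad f(x)\leq f^{**}
\end{equation}
for all the data with (B1), (B2), and $p^{*}\leq\lambda$.

We first deal with the disagreement alone. In the following method each agent sends a
ball that contains its part of every $\lambda$-selection. Exchange of polyhedral outer
approximations was used for consistent problems in \cite{BNA14}.

\medskip
\noindent {\bf Method (BEM).} Choose an integer $T\geq1$ and set $K_{i}^{0}=X_{i}$.
Write $y_{i}^{k}=y(K_{i}^{k})$ and $r_{i}^{k}=r(K_{i}^{k})$. For $k=0,\dots,T-1$, each
agent $i$ sends $(y_{i}^{k},r_{i}^{k})$ to its neighbours and sets
\begin{equation} \label{eq:3.3}
 K_{i}^{k+1}=X_{i}\cap\bigcap_{j\sim i}\big(2y_{j}^{k}+(r_{j}^{k}+\lambda)B\big).
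\end{equation}
The output is
\begin{equation} \label{eq:3.4}
 \bar y_{i}=\frac{1}{2T}\sum_{k=0}^{T-1}(y_{i}^{k}+y_{i}^{k+1}).
\end{equation}

\begin{theorem} \label{thm:1}
Suppose that (B1) holds and that there is a $\lambda$-selection on each $U(c,T)$, as
is the case if $p^{*}\leq\lambda$. Then (BEM) is well defined, $\bar y\in X$, and
$$
 p(\bar y)^{2}\leq\omega(\lambda)^{2}+1/T.
$$
\end{theorem}
{\bf Proof.} Let $z^{c}$ be a $\lambda$-selection on $U(c,T)$. Since
$K_{j}^{k}\subset2y_{j}^{k}+r_{j}^{k}B$, induction on $k$, for all $c$ together, gives
$z^{c}_{i}\in K_{i}^{k}$ whenever $d(c,i)\leq T-k$. Hence all the sets $K_{c}^{k}$ are
bodies, and $\bar y\in X$ by Proposition \ref{pro:1}(a).

Set $v_{i}^{k}=v(K_{i}^{k})$ and take a link $\{i,j\}$. Proposition \ref{pro:1}(b) and
(\ref{eq:3.3}) give
\begin{equation} \label{eq:3.5}
 \|y_{i}^{k+1}-y_{j}^{k}\|^{2}+\|y_{i}^{k}-y_{j}^{k+1}\|^{2}
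 \leq (v_{i}^{k+1}+v_{j}^{k+1})-(v_{i}^{k}+v_{j}^{k})+2\omega(\lambda)^{2}.
\end{equation}
The sum of the right-hand sides over $k$ is at most $2+2T\omega(\lambda)^{2}$. The
difference $\bar y_{i}-\bar y_{j}$ is the mean of the $2T$ vectors
$y_{i}^{k+1}-y_{j}^{k}$ and $y_{i}^{k}-y_{j}^{k+1}$. Convexity of the squared norm now
gives the result. \QED

\section{Two-stage penalty method}\label{sc:4}

We now start from a point $y\in X$ with small disagreement and reduce its cost. We use
the alternating direction method (see \cite{BPCPE11}) with a separate penalty
parameter on each link. Adaptive parameters go back to \cite{HYW00}, and the coupling
of link weights with a quadratic distance is inspired by Sherman's treatment of
$\ell_{\infty}$ problems \cite{She17}. Near the links whose parameter has grown too
much, the agents return to $y$.

For a link $e=\{i,j\}$ with a fixed order of its ends, we write
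$x_{e}=(x_{i},x_{j})\in\mathbb{R}^{2n}$. Let $\pi_{D}$ be the projection onto
$D=\{(a,b)\ |\ \|a-b\|\leq\lambda\}$.

\medskip
\noindent {\bf Method (LPM).} Given $y\in X$ and $\eta,\sigma\in(0,1]$, set
$$
 R=\lceil 4/\eta\rceil, \quad \beta=0.5\,\sigma(\Delta+1)^{-R-1}, \quad
 N=\lceil (18/\eta)\log_{2}(2/\beta)\rceil.
$$

{\em Step 1.} Starting from $F_{i}^{0}=f_{i}(y_{i})$, make $R$ iterations
$F_{i}^{t+1}=F_{i}^{t}+\sum_{j\sim i}F_{j}^{t}$. For $e=\{i,j\}$ set
$F_{e}=F_{i}^{R}+F_{j}^{R}$, $w_{e}=\beta NF_{e}$, and $z_{e}=u_{e}=0\in\mathbb{R}^{2n}$.

{\em Step 2.} For $k=1,\dots,N$, find a solution $x^{k}$ of
\begin{equation} \label{eq:4.1}
 \min_{x\in X}\to\Big\{f(x)+0.5\sum_{e}w_{e}\|x_{e}-z_{e}+u_{e}\|^{2}\Big\}
\end{equation}
and replace $z_{e},u_{e}$ by $z_{e}^{+}=\pi_{D}(x_{e}^{k}+u_{e})$ and
$u_{e}^{+}=u_{e}+x_{e}^{k}-z_{e}^{+}$. If now $\|u_{e}\|>6$, halve $u_{e}$ and double
$w_{e}$.

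{\em Step 3.} Let $\bar x$ be the mean of $x^{1},\dots,x^{N}$, and let $b_{e}$ be the
number of doublings on $e$. Mark $e$ if $\beta2^{b_{e}}\geq1$. Let $d_{i}$ be the
distance from $i$ to the nearest end of a marked link ($d_{i}=\infty$ if there is
none), and set $\chi_{i}=\max\{0,1-d_{i}/R\}$. The output is
$\hat x_{i}=\chi_{i}y_{i}+(1-\chi_{i})\bar x_{i}$.
\medskip

Problem (\ref{eq:4.1}) splits into $m$ private problems, and both ends of a link can
keep its variables. So the method takes at most $N+2R+1$ rounds.

\begin{lemma} \label{lm:3}
Let (B1)--(B2) hold and $p^{*}\leq\lambda\leq2$. Then $\hat x\in X$,
$$
 p(\hat x)\leq\max\{p(y),\lambda\}+\eta, \quad \mbox{and} \quad
 f(\hat x)\leq f^{**}+\sigma f(y).
$$
\end{lemma}
{\bf Proof.} Since $f_{i}\geq0$, Step 1 gives
\begin{equation} \label{eq:4.2}
 F_{e}\geq\sum_{l\in U(e,R)}f_{l}(y_{l}), \qquad 2\beta\sum_{e}F_{e}\leq\sigma f(y).
\end{equation}
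The projection $\pi_{D}$ keeps the half-sum of a pair and projects its half-difference
onto $(\lambda/2)B$. Hence $u_{e}$ always has half-sum zero, and both the half-sum and
the half-difference of $z_{e}$ lie in $B$. It follows that
\begin{equation} \label{eq:4.3}
 \|z_{e}-x_{e}\|\leq4 \quad \forall x\in X.
\end{equation}
Besides, $u_{e}$ always belongs to the normal cone of $D$ at $z_{e}$.

Consider the function
$$
 \Phi=0.5\sum_{e}w_{e}\big(\|u_{e}\|^{2}+\|z_{e}-x_{e}^{*}\|^{2}+2\big).
$$
The optimality condition for (\ref{eq:4.1}) gives
$$
 f(x^{k})-f^{**}\leq\sum_{e}w_{e}
 \big\langle u_{e}^{+}+(z_{e}^{+}-z_{e}),\,
 (x_{e}^{*}-z_{e}^{+})-(u_{e}^{+}-u_{e})\big\rangle.
$$
Here $\langle u_{e}^{+},x_{e}^{*}-z_{e}^{+}\rangle\leq0$ because $x_{e}^{*}\in D$, and
$\langle z_{e}^{+}-z_{e},u_{e}^{+}-u_{e}\rangle\geq0$ by monotonicity of the normal
cone. The two remaining products add up to at most
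$$
 0.5\big(\|u_{e}\|^{2}-\|u_{e}^{+}\|^{2}
 +\|z_{e}-x_{e}^{*}\|^{2}-\|z_{e}^{+}-x_{e}^{*}\|^{2}\big).
$$
A doubling changes $\Phi$ by
$0.5w_{e}(\|z_{e}^{+}-x_{e}^{*}\|^{2}+2-0.5\|u_{e}^{+}\|^{2})$, which is non-positive by
(\ref{eq:4.3}) and $\|u_{e}^{+}\|>6$. Thus $f(x^{k})-f^{**}$ is at most the value of
$\Phi$ before the $k$-th iteration minus its value afterwards. Initially
$\Phi\leq2\beta N\sum_{e}F_{e}$, and finally $\Phi\geq\beta N\sum_{e}2^{b_{e}}F_{e}$.
Summing and using (\ref{eq:4.2}), we obtain
\begin{equation} \label{eq:4.4}
 f(\bar x)+\sum_{e\ {\rm marked}}F_{e}\leq f^{**}+\sigma f(y).
\end{equation}
By convexity, $f_{i}(\hat x_{i})\leq f_{i}(\bar x_{i})+\chi_{i}f_{i}(y_{i})$. So, by
(\ref{eq:4.2}), $f(\hat x)$ does not exceed the left-hand side of (\ref{eq:4.4}).

Next, induction with (\ref{eq:4.3}) shows that $\|u_{e}^{+}\|\leq10$, and that
$\|u_{e}\|\leq6$ at the end of each iteration. The sum of the $N$ residuals
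$x_{e}^{k}-z_{e}^{+}$ equals the final $u_{e}$ plus the $b_{e}$ vectors removed by
halving, so its norm is at most $6(1+b_{e})$. The mean of the points $z_{e}^{+}$ lies
in $D$. For an unmarked link we have $1+b_{e}<\log_{2}(2/\beta)$, and therefore
$$
 \|\bar x_{i}-\bar x_{j}\|\leq\lambda+6\sqrt{2}\,(1+b_{e})/N\leq\lambda+\eta/2.
$$
For a marked link we have $\chi_{i}=\chi_{j}=1$. In both cases the bound on
$\|\hat x_{i}-\hat x_{j}\|$ follows from the identity
$$
 \hat x_{i}-\hat x_{j}=\chi_{i}(y_{i}-y_{j})+(1-\chi_{i})(\bar x_{i}-\bar x_{j})
 +(\chi_{i}-\chi_{j})(y_{j}-\bar x_{j}),
$$
whose last term has norm at most $2/R\leq\eta/2$. \QED

A suitable choice of $y$ removes the error in cost altogether.

\begin{theorem} \label{thm:2}
On every network, the task $P(\lambda,\varepsilon)$ is solved by a deterministic
method in

(i) $O(\gamma^{-3}\ln(\Delta+1))$ rounds, if $\gamma=\varepsilon-\omega(\lambda)>0$;

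(ii) $O(\sqrt{n}\,\gamma^{-2}\ln(\Delta+1))$ rounds, if
$\gamma=\varepsilon-\kappa_{n}\lambda>0$;

(iii) $O((\varepsilon-\lambda)^{-1}\ln m)$ rounds in all cases.

\noindent The implied constants are absolute.
\end{theorem}
{\bf Proof.} Set $\eta=\gamma/4$. Take $T=\lceil\eta^{-2}\rceil$ in case (i) and
$T=\lceil2\kappa_{n}/\eta\rceil$ in case (ii). Let $\tau_{c}$ be the minimum of
$\sum_{j\in U(c,T)}f_{j}(z_{j})$ over the $\lambda$-selections on $U(c,T)$. In $2T$
rounds, agent $i$ can find
$$
 t_{i}=\sum_{c\in U(i,T)}\tau_{c}, \qquad Y_{i}=\{z\in X_{i}\ |\ f_{i}(z)\leq t_{i}\}.
$$
A selection that attains $\tau_{c}$ is a $\lambda$-selection of $Y$ on $U(c,T)$. In case
(i) we apply (BEM) to $Y$. In case (ii) we take the Steiner points of the sets
$\bar Y_{i}$ from Lemma \ref{lm:1} with $k=T$. By Theorem \ref{thm:1} or Proposition
\ref{pro:2}, we obtain a selection $y$ of $Y$ with $p(y)\leq\varepsilon-3\eta$. Also
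$\lambda\leq\varepsilon-3\eta$, since $\lambda\leq\omega(\lambda)$ and $\kappa_{n}\geq1$.

Each set $U(c,T)$ has at most $M=(\Delta+1)^{T}$ elements, and
$\tau_{c}\leq\sum_{j\in U(c,T)}f_{j}(x_{j}^{*})$. Hence
$f(y)\leq\sum_{i}t_{i}\leq M^{2}f^{**}$. By Lemma \ref{lm:3}, (LPM) with
$\sigma=\eta/M^{2}$ gives
$$
 p(\hat x)\leq\varepsilon-2\eta, \qquad f(\hat x)\leq(1+\eta)f^{**}.
$$
Let $a_{i}$ minimize $f_{i}$ on $X_{i}$, so that $f(a)=0$. Then the point
$x=(1-\eta)\hat x+\eta a$ satisfies (\ref{eq:3.2}). The total number of rounds is
$O(\eta^{-1}T\ln(\Delta+1))$, which proves (i) and (ii).

For (iii), set $\eta=(\varepsilon-\lambda)/2$. There is a random partition of $V$ into
sets of diameter $O(\eta^{-1}\ln m)$ in $G$ which separates the ends of each link with
probability at most $\eta$; see \cite[Lemma 4]{DN17}. On each part, choose a
$\lambda$-selection of least cost by a fixed rule. The total cost is at most $f^{**}$.
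The expectation $x$ of the resulting point satisfies $f(x)\leq f^{**}$ and
$p(x)\leq\lambda+2\eta$. The distribution of the partition depends only on $G$, so
$x_{i}$ depends only on the data within distance $O(\eta^{-1}\ln m)$ of $i$. \QED

On a cycle we can use in (iii) a randomly rotated partition into arcs of length
$O(1/\eta)$. So for the topology of \cite{Kon20}, every $\varepsilon>\lambda$ is
attainable in a number of rounds independent of $m$.

\section{Lower bounds}\label{sc:5}

In this section $f=0$. We also allow the agents to share random numbers, and require
only that $\mathbb{E}\|x_{i}-x_{j}\|\leq\varepsilon$ on each link. We first show that
a regular family with large $p^{*}$ defeats all methods.

\begin{lemma} \label{lm:4}
Let $\lambda>0$ and $s=\lceil1/\lambda\rceil$. Let $Y$ be a $\lambda$-regular family on
a network $G$ with no cycles of length at most $2(T+s)+2$. If $p^{*}(Y)>\varepsilon$,
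then no $T$-round method solves $P(\lambda,\varepsilon)$ on $G$.
\end{lemma}
{\bf Proof.} For a link $e$, define the family $X^{e}$ by $X_{l}^{e}=Y_{l}$ for
$l\in U(e,T)$ and $X_{l}^{e}=B$ otherwise. The set $U(e,T+s)$ induces a tree. By
regularity we can choose a $\lambda$-selection on $U(e,T)$ point by point, moving away
from one end of $e$. To an agent at distance $T+t$ from $e$, $1\leq t\leq s$, we assign
the point of its ancestor at distance $T$ multiplied by $1-t/s$. To all the remaining
agents we assign zero. This is a $\lambda$-selection on $V$, so $p^{*}(X^{e})\leq\lambda$.

Now take any $T$-round method. For all the links $e$ incident to $i$, the data $X^{e}$
coincide with $Y$ on $U(i,T)$. So the expected output of agent $i$ is the same point
$\xi_{i}$ for all of them, and $\xi_{i}\in Y_{i}$ by convexity. Since
$p(\xi)\geq p^{*}(Y)$, some link $e=\{i,j\}$ has $\|\xi_{i}-\xi_{j}\|>\varepsilon$. For
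the data $X^{e}$ we then have $\mathbb{E}\|x_{i}-x_{j}\|>\varepsilon$. \QED

The next proposition provides the extremal families. Its graph is a
$\mathbb{Z}_{2}$-homology covering, of the kind used for embeddings into Hilbert space
in \cite{AGS12}.

\begin{proposition} \label{pro:3}
If $0<\lambda<2$ and $\varepsilon<\omega(\lambda)$, then for some $n$ there is a network
with a $\lambda$-regular family $\bar Y$ such that $p^{*}(\bar Y)>\varepsilon$.
\end{proposition}
{\bf Proof.} Choose $\mu\in(0,\lambda)$ and integers $k\geq1$, $\Delta\geq3$ such that
$$
 \omega(\mu)-2/\sqrt{\Delta}>\varepsilon, \qquad \mu+2/(k+1)\leq\lambda.
$$
Define $\alpha\in(0,\pi)$ by $2\sin(\alpha/2)=\mu$, and set
$$
 \varphi=(\pi-\alpha)/4, \qquad \rho=\cos(\varphi+\alpha)/\cos\varphi.
$$
Since $\varphi<\varphi+\alpha<\pi-\varphi$, we have $|\rho|<1$. Moreover,
\begin{equation} \label{eq:5.1}
\begin{split}
 2(1-\rho)\cos^{2}\varphi
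 &=4\cos\varphi\,\sin(\varphi+\alpha/2)\sin(\alpha/2)\\
 &=\mu\big(\sin(2\varphi+\alpha/2)+\sin(\alpha/2)\big)=\omega(\mu)^{2}.
\end{split}
\end{equation}

Lemma \ref{lm:2}, applied to a complete graph, gives a network $H$ with all degrees
equal to $\Delta$ and no cycles of length at most $2k+1$. Consider the pairs
$(h,\theta)$, where $h$ is a vertex of $H$ and $\theta$ assigns a sign
$\theta_{e}=\pm1$ to each link of $H$. For each link $e=\{h,h'\}$, join $(h,\theta)$ to
$(h',\theta')$, where $\theta'$ differs from $\theta$ only at $e$. Let $G$ be a
connected component of this graph. It covers $H$, so its degrees equal $\Delta$ and
each $U(c,k)$ induces a tree. To the agent $i=(h,\theta)$ we assign the unit vector
$$
 g_{i}=\bigotimes_{e}\Big(\sqrt{(1+\rho)/2},\ \theta_{e}\sqrt{(1-\rho)/2}\Big).
$$
A path of length $t\leq2k$ in $G$ projects onto a path in $H$, so it changes $t$
different signs. Its ends $i,j$ therefore satisfy
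\begin{equation} \label{eq:5.2}
 \langle g_{i},g_{j}\rangle=\rho^{t}.
\end{equation}
We add one more dimension, with a unit vector $w$ orthogonal to all the $g_{i}$, and set
$$
 Y_{i}=\{z\in B\ |\ \langle z,g_{i}\rangle\geq\cos\varphi\}.
$$

First we construct a $\mu$-selection on the tree $U(c,k)$ with root $c$. Each $z_{i}$
will be a unit vector with $\langle z_{i},g_{i}\rangle=\cos\varphi$, lying in the span
of $w$ and the vectors $g_{l}$ on the path from $c$ to $i$. Take
$z_{c}=g_{c}\cos\varphi+w\sin\varphi$. Suppose $z_{i}$ is chosen and $j$ is a child of
$i$. By (\ref{eq:5.2}), $\langle g_{l},g_{j}\rangle=\rho\langle g_{l},g_{i}\rangle$ for
all $l$ on the path from $c$ to $i$. Hence
$$
 \langle z_{i},g_{j}\rangle=\rho\cos\varphi=\cos(\varphi+\alpha).
$$
We obtain $z_{j}$ by rotating $z_{i}$ towards $g_{j}$ through the angle $\alpha$, in the
plane of these two vectors. It has the stated properties, and $\|z_{j}-z_{i}\|=\mu$.
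Lemma \ref{lm:1} now gives a $\lambda$-regular family $\bar Y$ with
$\bar Y_{i}\subset Y_{i}$.

It remains to estimate $p(x)$ for an arbitrary selection $x$ of $Y$ on $G$. Let
$\bar g_{i}$ be the mean of $g_{j}$ over $j\sim i$. By (\ref{eq:5.2}),
$\|\bar g_{i}-\rho g_{i}\|^{2}=(1-\rho^{2})/\Delta$, and
$\|g_{i}-g_{j}\|^{2}=2(1-\rho)$ on each link. Consequently,
\begin{align*}
 p(x)\sqrt{2(1-\rho)}
 &\geq\frac{1}{|E|}\sum_{\{i,j\}\in E}\langle x_{i}-x_{j},g_{i}-g_{j}\rangle
 =\frac{2}{|V|}\sum_{i}\langle x_{i},g_{i}-\bar g_{i}\rangle\\
 &\geq2(1-\rho)\cos\varphi-2\sqrt{(1-\rho^{2})/\Delta}.
\end{align*}
Together with (\ref{eq:5.1}), this gives
$p(x)\geq\omega(\mu)-2/\sqrt{\Delta}>\varepsilon$. \QED

Applying an arbitrary selector to the bodies $\bar Y_{i}$, we see that Proposition
\ref{pro:1}(c) is optimal: for no $\lambda\in(0,2)$ does another choice of a point in
each body give a smaller bound in all dimensions.

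We can now show that both thresholds in Theorem \ref{thm:2} are exact.

\begin{theorem} \label{thm:3}
(i) Let $0<\lambda<\varepsilon<\omega(\lambda)$. Then there are $n$, $\Delta$, and $C$
such that, for every $T\geq1$, some network with degrees at most $\Delta$ and at most
$\exp(CT)$ agents admits no $T$-round method that solves $P(\lambda,\varepsilon)$ in
$\mathbb{R}^{n}$.

(ii) Let $n\geq2$ and $1<\kappa<\kappa_{n}$. Then for every sufficiently small
$\lambda>0$ the same conclusion holds with this $n$, with $\Delta=3$, and with
$\varepsilon=\kappa\lambda$.
\end{theorem}
{\bf Proof.} It suffices to find one network with a $\lambda$-regular family whose value
$p^{*}$ exceeds $\varepsilon$. Indeed, we can then apply Lemma \ref{lm:2} with
$g=2(T+\lceil1/\lambda\rceil)+2$, followed by Lemma \ref{lm:4}. So (i) follows from
Proposition \ref{pro:3}.

For (ii), fix $\kappa'\in(\kappa,\kappa_{n})$. There are finitely many distinct bodies
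$Q_{1},\dots,Q_{s}$ for which no points $z_{a}\in Q_{a}$ satisfy all the inequalities
$$
 \|z_{a}-z_{b}\|\leq\kappa'h_{ab}, \qquad h_{ab}=d_{H}(Q_{a},Q_{b}).
$$
Otherwise compactness of the product of all bodies would give a $\kappa'$-Lipschitz
selector, contrary to Proposition \ref{pro:2}. After scaling, these bodies lie in $B$.
Place them on a complete graph and stretch it with the lengths
$\lceil h_{ab}/\lambda\rceil$. The new family is $\lambda$-regular, and by
(\ref{eq:2.3}) its value $p^{*}$ is at least
$$
 \kappa'\min_{a\neq b}\frac{h_{ab}}{h_{ab}/\lambda+1+2s}.
$$
This exceeds $\kappa\lambda$ when $\lambda$ is small. \QED

Theorems \ref{thm:2}(iii) and \ref{thm:3} show that in both cases the worst-case number
of rounds has exactly the order $\ln m$.

\section{Implementation issues}\label{sc:6}

Neither (BEM) nor (LPM) uses the size of the network or the names of the agents, and
their messages have at most $n+1$ numbers. Running one after the other gives any
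disagreement above $\omega(\lambda)$ and cost at most $f^{**}+\sigma f(\bar y)$, in a
number of rounds logarithmic in $1/\sigma$. In Theorem \ref{thm:2}(i), long messages
serve only to find the values $\tau_{c}$ that remove this last error.

In (BEM) the bound $\lambda$ need not be known. Fix $\eta>0$ and let each agent send,
along with its ball, an integer level, initially zero. In each round, agent $i$ takes
the largest level $l$ among its own and those of its neighbours. It forms the set
(\ref{eq:3.3}) with $\lambda=l\eta$, using only the neighbours of level $l$. If this set
is nonempty, its new level is $l$. Otherwise it sets $K_{i}^{k+1}=X_{i}$ and takes the
level $l+1$.

\begin{proposition} \label{pro:4}
Let (B1) hold and $s=\lceil p^{*}/\eta\rceil$. The output of this variant satisfies
$p(\bar y)^{2}\leq\omega(s\eta)^{2}+(1+10s)/T$.
\end{proposition}
{\bf Proof.} By induction, no level exceeds $s$, and $x_{i}^{*}\in K_{i}^{k}$ whenever
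agent $i$ has level $s$ at time $k$. Fix a link. The sum of the levels of its ends is
non-decreasing, so it changes in at most $2s$ rounds. In any other round the two levels
are equal and each end uses the ball of the other, so (\ref{eq:3.5}) holds with
$\lambda=s\eta$. In the exceptional rounds it holds after adding $10$ to the right-hand
side, by Proposition \ref{pro:1}(a). We conclude as in Theorem \ref{thm:1}. \QED

Problem (\ref{eq:2.1}) involves farthest points and may be expensive. At the price of a
factor $\sqrt{2}$, it can be replaced by an explicit convex problem without parameters.
Let $y_{i}^{0}$ be the point of least norm in $X_{i}$, and let
$v_{i}^{0}=\|y_{i}^{0}\|^{2}$. Define $y_{i}^{k+1}$ and $v_{i}^{k+1}$ as the solution and
the optimal value of
\begin{equation} \label{eq:6.1}
 \min_{z\in X_{i}}\to\max_{j\sim i}q_{j}^{k}(z), \qquad
 q_{j}^{k}(z)=v_{j}^{k}+\|z-y_{j}^{k}\|^{2}.
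\end{equation}

\begin{proposition} \label{pro:5}
Under (B1), the average (\ref{eq:3.4}) of these iterates satisfies
$p(\bar y)^{2}\leq2p^{*}+1/T$.
\end{proposition}
{\bf Proof.} Strong convexity gives $q_{i}^{k+1}\leq\max_{j\sim i}q_{j}^{k}$ on $X_{i}$.
Each function $q_{j}^{k}(z)-\|z\|^{2}$ is affine, with gradient of norm at most $2$. So
the number $\max_{i}\{q_{i}^{k}(x_{i}^{*})-\|x_{i}^{*}\|^{2}\}$, which is non-positive for
$k=0$, grows by at most $2p^{*}$ per round. Hence $v_{i}^{T}\leq1+2Tp^{*}$. By
(\ref{eq:6.1}), inequality (\ref{eq:3.5}) holds without its last term, and we sum it as
before. \QED

\section{Application to the feasibility problem}\label{sc:7}

Let $f=0$. Above the threshold, Theorem \ref{thm:1} solves the task in
$\lceil(\varepsilon^{2}-\omega(\lambda)^{2})^{-1}\rceil$ rounds, with no restriction on
the degrees. Below it, we can find the factor of $\ln m$ up to absolute constants.
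Denote by $T^{*}(m)$ the least $T$ such that $P(\lambda,\varepsilon)$ in
$\mathbb{R}^{n}$ has a $T$-round method on every network with at most $m$ agents.

\begin{theorem} \label{thm:4}
There are absolute constants $c_{1},c_{2}>0$ with the following property. If
$2\lambda\leq\varepsilon\leq c_{1}\min\{\sqrt{\lambda},\sqrt{n}\,\lambda\}$, then for all
sufficiently large $m$
$$
 c_{2}\lambda\varepsilon^{-2}\ln m\leq T^{*}(m)\leq
 \lceil1600\lambda\varepsilon^{-2}\ln m\rceil.
$$
The lower bound holds on networks with degrees at most three.
\end{theorem}
{\bf Proof.} {\em Upper bound.} Let $T$ be the number on the right. For large $m$ we
have $m\geq3$ and $T\geq\max\{6,1/\lambda\}$. Set
$$
 k=\lfloor T/2\rfloor, \quad a=\frac{1}{\lambda T}\leq1, \quad
 b=\frac{3}{k-1}\leq\frac{12}{T}, \quad q=1+\frac{1}{\ln m}.
$$
Let $z^{c}$ be the $\lambda$-selection of least norm on $U(c,k)$, and write
$Z_{i}u=\sum_{c}u_{c}z_{i}^{c}$. Agent $i$ finds the probability vector $u=u^{i}$ on
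$U(i,k)$ that minimizes
$$
 0.5a\|Z_{i}u\|^{2}+0.5\|u\|_{q}^{2}+b\sum_{c}u_{c}d(c,i),
$$
and outputs $x_{i}=Z_{i}u^{i}\in X_{i}$. This is a $T$-round method.

If $u_{c}^{i}>0$, the partial derivative in $u_{c}$ does not exceed that in $u_{i}$. The
partial derivatives of the first two terms lie in $[-a,a]$ and $[0,1]$, so
$b\,d(c,i)\leq3$, that is, $d(c,i)\leq k-1$. Hence, for a link $\{i,j\}$, both $u^{i}$ and
$u^{j}$ are feasible in the problems of both agents. Set $\xi=u^{i}-u^{j}$,
$t=\|\xi\|_{1}$, and $s=\|x_{i}-x_{j}\|$. Since
$Z_{i}\xi=x_{i}-x_{j}-(Z_{i}-Z_{j})u^{j}$, we have
$$
 \langle x_{i},Z_{i}\xi\rangle-\langle x_{j},Z_{j}\xi\rangle
 =\langle x_{i}-x_{j},Z_{i}\xi\rangle+\langle x_{j},(Z_{i}-Z_{j})\xi\rangle
 \geq s^{2}-\lambda s-\lambda t.
$$
The function $0.5\|u\|_{q}^{2}$ is strongly convex with constant $q-1$ in the norm
$\|\cdot\|_{q}$ (see \cite{BCL94}), and $t\leq m^{1-1/q}\|\xi\|_{q}\leq3\|\xi\|_{q}$.
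Adding the optimality conditions of the two agents now gives
$$
 a(s^{2}-\lambda s)\leq(a\lambda+b)t-\frac{t^{2}}{9\ln m}
 \leq\frac{9}{4}\Big(\frac{13}{T}\Big)^{2}\ln m.
$$
It follows that $s\leq\lambda+20\sqrt{\lambda\ln m/T}\leq\varepsilon$.

{\em Lower bound.} We use a bounded-degree version of Enflo's cube inequality
\cite{Enf69}. There is an absolute $\nu>0$ such that, for each even $N\geq4$, some
network $H$ on $\{1,\dots,N\}$ with all degrees three satisfies
\begin{equation} \label{eq:7.1}
 \sum_{\{h,h'\}\in E(H)}(a_{h}-a_{h'})^{2}\geq\nu\sum_{h}(a_{h}-\bar a)^{2}
\end{equation}
for all real $a_{1},\dots,a_{N}$ with mean $\bar a$; see \cite{HLW06}. Take as agents
the pairs $(h,\theta)$ with $\theta\in\{-1,1\}^{N}$. Join $(h,\theta)$ to $(h',\theta)$
for $h'\sim h$, and to the pair $(h,\theta')$ in which only the sign $\theta_{h}$ is
changed. For $N\leq n$, we regard $\theta$ as a vector of $\mathbb{R}^{n}$ and set
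$$
 Y_{(h,\theta)}=\{z\in B\ |\ \langle z,\theta\rangle\geq\sqrt{N}/2\}.
$$
The point $\theta/\sqrt{N}$ lies in the sets of all the agents within distance $N/4$ of
$(h,\theta)$. So Lemma \ref{lm:1} gives an $(8/N)$-regular family $\bar Y$ inside $Y$.

Let $x$ be a selection of $Y$. Denote by $a_{lh}$ the mean over $\theta$ of $\theta_{l}$
times the $l$-th coordinate of $x_{(h,\theta)}$, and by $\bar a_{l}$ the mean of $a_{lh}$
over $h$. The constraints and the two kinds of links give, respectively,
$$
 \sum_{l}\bar a_{l}\geq\frac{\sqrt{N}}{2}, \qquad
 \sum_{l}(a_{lh}-a_{lh'})^{2}\leq p(x)^{2} \ \mbox{ for } h'\sim h, \qquad
 a_{ll}\leq\frac{p(x)}{2}.
$$
Applying (\ref{eq:7.1}) for each $l$ and summing, we obtain
$\sum_{l}(a_{ll}-\bar a_{l})^{2}\leq3Np(x)^{2}/(2\nu)$. The Cauchy--Schwarz inequality
then yields $\sqrt{N}/2\leq Np(x)(1/2+\sqrt{3/(2\nu)})$. Thus
$p^{*}(\bar Y)\geq c_{0}/\sqrt{N}$ with $c_{0}=1/(1+\sqrt{6/\nu})$.

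Let $N$ be the least even integer greater than $(81\varepsilon/(c_{0}\lambda))^{2}$. If
$c_{1}$ is small enough, then $N\leq\min\{n,1/\lambda\}$, and so
$L=\lceil8/(\lambda N)\rceil\leq9/(\lambda N)$. Given $T$, apply Lemma \ref{lm:2} with
$\Delta=4$ and $g=\lceil(2T+2\lceil1/\lambda\rceil+2)/L\rceil$, and then stretch all the
links with the length $L$. The resulting family is $\lambda$-regular. By
(\ref{eq:2.3}), its value $p^{*}$ is at least
$$
 c_{0}/(9L\sqrt{N})\geq c_{0}\lambda\sqrt{N}/81>\varepsilon.
$$
By Lemma \ref{lm:4}, no $T$-round method solves the task on this network. It has at most
$C\exp(2C_{4}T/L)$ agents, where $C$ depends only on $\lambda$ and $\varepsilon$. Hence
$T^{*}(m)\geq L\ln m/(4C_{4})$ for large $m$. Since $L\geq8/(\lambda N)$ and
$N=O(\varepsilon^{2}/\lambda^{2})$, the result follows. \QED

\section{Conclusions}\label{sc:8}

Agents with inconsistent convex constraints can guarantee any disagreement above
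$\sqrt{\lambda+\lambda^{2}/2}$ on every link, without loss in cost, in a number of rounds
that does not depend on the size of a bounded-degree network. Any smaller guarantee
requires order $\ln m$ rounds in the worst case. In dimension $n$, the best factor valid
for all $\lambda$ is $\kappa_{n}$. We have not settled the boundary case
$\varepsilon=\omega(\lambda)$, or the exact threshold when $n$ and $\lambda$ are both
fixed. It also remains open whether the value $\omega(\lambda)$ can be approached with
polynomial local computations, and whether the dependence on the degree in Theorem
\ref{thm:2} is necessary.

\end{document}
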